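# A (3/2 + ε)-approximation for metric hub Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hub Steiner tree problem, terminals must be connected by a tree, hubs may be opened at a cost, and the cost of an edge between two hubs is multiplied by a factor $\lambda\in[0,1]$. For metric edge costs, Fukunaga, Ravi, Rudenko and Tang reduced the problem to the ordinary Steiner tree problem at the loss of a factor of two. Their reduction gave the ratio 2.78, and gives 2.576 with the most recent Steiner tree algorithm.

For metric edge costs and every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(3/2+\varepsilon)$-approximation algorithm. The opening costs and $\lambda$ are part of the input. We also show that, unless P = NP, the metric problem has no polynomial-time 1.278-approximation for any fixed rational $\lambda\in(0,1/2]$, even when every vertex is a terminal.

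*Keywords:* Approximation algorithms, Hierarchical network design, Steiner tree, Local search, Set cover

## 1. Introduction

A carrier that consolidates freight at hubs can move it between them at a reduced rate, but it has to pay for every hub. The choice of hubs and the choice of routes therefore depend on each other. Fukunaga, Ravi, Rudenko and Tang [4] modelled this trade-off by the hub Steiner tree problem. We study its metric version.

**Definition 1** *(Metric hub Steiner tree (HStT)).* The input is a complete graph $G=(V,E)$ with non-negative edge costs $c$ satisfying the triangle inequality, terminals $R\subseteq V$, opening costs $f_v\ge 0$, and a factor $\lambda\in[0,1]$. All numbers are rational. A solution is a tree $T$ containing $R$, together with a set $H$ of its vertices, called *hubs*. If $T_H$ is the set of edges of $T$ with both ends in $H$, the solution costs $\lambda c(T_H)+c(T\setminus T_H)+f(H)$. We write OPT for the minimum cost.

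**Definition 2** *(Metric hub spanning tree (HST)).* The metric HST problem consists of the instances with $R=V$.

The authors of [4] proved that metric HST is NP-hard for $\lambda\in(0,1)$. They also proved that a $\rho$-approximation for Steiner tree yields a $2\rho$-approximation for metric HStT. With $\rho=\ln 4+\varepsilon$ [2,5], this ratio is just below 2.78. Two recent preprints improve on $\ln 4$ [8,10]. The better one, by Li, Zeng, Zhang and Zhang [10], has $\rho=1.288$ and so gives 2.576. We know of no better bound in the literature that holds for all $\lambda$. We prove two results.

1. In Section 2 we show that, unless P = NP, metric HST has no polynomial-time approximation scheme for any fixed rational $\lambda\in(0,1)$. If also $\lambda\le 1/2$, it has no polynomial-time 1.278-approximation.
2. In Sections 3 and 4 we give, for every fixed $\varepsilon>0$, a deterministic polynomial-time $(3/2+\varepsilon)$-approximation for metric HStT (Theorem 4.5). The exponent of the running time depends only on $\varepsilon$.

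Our ratio is uniform in $\lambda$, and at the two extremes a Steiner tree algorithm does better. The case $\lambda=0$ is an ordinary Steiner tree problem, and for $\lambda$ near 1 one can ignore hubs and obtain $\rho/\lambda$.

A ratio of 2 is not hard to reach: take a minimum spanning tree on the terminals in the metric of Lemma 3.1. The usual way to get below 2 is to combine separately paid components, each with at most a constant number $k$ of terminals. This fails for hubs. Let $\lambda=1/2$, and take $q\ge k^2$ terminals with opening cost zero and pairwise distance 2. Add a vertex at distance 1 from all of them, with opening cost $\lceil\sqrt q\rceil$. Then $\mathrm{OPT}\le q/2+\lceil\sqrt q\rceil$, whereas such components cost at least $q-1$ in total.

We overcome this with two devices. First, a component may close a hub and reroute the connections that used it. Second, we allow a family of components of unbounded size, over which we can optimize by minimum spanning tree computations.

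The framework around these devices comes from earlier work. We use the local search of Traub and Zenklusen [11], which builds on the random witness trees of Byrka et al. [2] and the harmonic potential of Goemans et al. [5]. Rerouting and prices of either sign also appear, in a different form, in the Steiner tree algorithm of Hajiaghayi and Hajiaghayi [8]. Our way of cutting an optimal tree adapts the decompositions of Borchers and Du [1] and of Grandoni [6], the latter designed for min-power Steiner trees. The hardness proof follows the method of Guha and Khuller [7] for facility location.

## 2. Hardness of metric hub spanning tree

In the set cover problem we are given $m$ subsets of a ground set, and must cover the ground set with as few of them as possible. We use the following result of Dinur and Steurer.

**Theorem 2.1** ([3]). *For each $\delta>0$, approximating set cover within $(1-\delta)\ln n$ on instances of size $n$ is NP-hard.*

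**Reduction 1.** The parameters are a nonempty set $U$ of elements, positive integers $q$ and $N$, and a rational $\theta>0$. Put $M=N|U|$. Create one vertex for each of the $m$ sets, and $N$ copies of each element of $U$. All vertices are terminals. The edge between a set and a copy of one of its elements costs 1, and every other edge costs 2, so the costs are metric. The opening cost is $\lambda\theta M/q$ at a set and zero at a copy.

**Theorem 2.2.** *Fix a rational $\lambda\in(0,1)$. Let $\nu=\min\{1,1/\lambda-1\}$, and let $\omega>0$ solve $\omega e^{1+\omega}=\nu$. Unless P = NP, metric HST with this $\lambda$ has no polynomial-time $\rho$-approximation for any constant $\rho<1+\omega$.*

**Proof.** Suppose such an algorithm exists. For $\theta>0$ define
$$\psi(\theta)=\min_{x\in\mathbb R}\,(1+\theta x+\nu e^{-x})=1+\theta+\theta\ln(\nu/\theta).$$
We have $\psi(\omega)=(1+\omega)^2>\rho(1+\omega)$. By continuity, there are rational constants $\theta,\eta>0$ with $\psi(\theta)\ge\rho(1+\theta)+2\eta$.

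Take a set cover instance with optimum $q$. We may assume that $q$ is known, by trying every value and abandoning runs that stop making progress. Let $N=\lceil 2\rho m/(\lambda\eta)\rceil$. In each round, apply Reduction 1 to the set $U$ of uncovered elements, run the algorithm, and select the sets that it opens as hubs.

One feasible solution opens an optimal cover and all copies, joins each copy to an open set containing it, and joins the sets by a path. It costs at most $\lambda M(1+\theta)+2m$.

Suppose the algorithm opens $xq$ sets, and these leave a fraction $y$ of $U$ uncovered. Root its tree at a set. The parent edge of each copy costs at least $\lambda$. For a copy of an uncovered element it costs at least $\min\{2\lambda,1\}=\lambda(1+\nu)$. The solution thus costs at least $\lambda M(1+\theta x+\nu y)$, and so
$$1+\theta x+\nu y\le\rho(1+\theta)+\eta\le\psi(\theta)-\eta\le 1+\theta x+\nu e^{-x}-\eta .$$
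The first inequality bounds $x$ by the constant $X=(\rho(1+\theta)+\eta)/\theta$. Since $\nu\le1$, the whole chain gives
$$y\le e^{-x}-\eta\le e^{-x-\eta}\le e^{-(1+\eta/X)x}.$$

In particular $y\le e^{-\eta}<1$, so each round covers a new element. Over all rounds but the last, the product of the values $y$ is at least $1/n$. Hence we select at most
$$q\left(\frac{\ln n}{1+\eta/X}+X\right)$$
sets. For some constant $\delta>0$ and all large $n$, this is at most $q(1-\delta)\ln n$. Theorem 2.1 now gives P = NP. □

For $\nu=1$ we have $\omega=0.2784\ldots$, which gives the following bound.

**Corollary 2.3.** *Unless P = NP, metric HST has no polynomial-time 1.278-approximation for any fixed rational $\lambda\in(0,1/2]$.*

## 3. Local search with gadgets

From now on we assume $|R|\ge2$. A *network* is any set of edges together with any set of hubs, charged as in Definition 1. Since $\lambda\le1$, a union of networks costs at most the sum of their costs. A network that connects $R$ can be pruned to a hub Steiner tree at no extra cost.

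We use the two-level graph $G'$ of [4, Reduction 3]. Each $v\in V$ has a *low* copy $v_l$ and a *high* copy $v_h$, both *located* at $v$. The *horizontal* edges $u_lv_l$ and $u_hv_h$ have lengths $c_{uv}$ and $\lambda c_{uv}$. The *vertical* edge $v_lv_h$ has length $f_v$. Let $d$ be the shortest-path metric of $G'$. For a terminal $t$ we abbreviate $d(\cdot,t_l)$ to $d(\cdot,t)$. We put $c_{vv}=0$.

**Lemma 3.1.** *Let $x,y$ be vertices of $G'$. Suppose that for each of them that is high, a hub is already open at its location. Then their locations can be connected at additional cost at most $d(x,y)$.*

**Proof.** Take a shortest path, buy its low edges, and open a hub for each of its vertical edges. Both ends of every maximal high subpath are now located at hubs. Buy the direct edge between these two hubs. By the triangle inequality, it costs at most the length of the subpath. □

A *link* is a pair of distinct terminals. Parallel links are treated as different objects. For a set $S$ of links, $\mathrm{opt}(S)$ is the minimum cost of a network that connects the two ends of every link in $S$. We write $h(n)=\sum_{j=1}^n1/j$, and $[\,\cdot\,]$ for the indicator of a condition.

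**Definition 3** *(Gadget).* A *gadget* is a forest $W$ of links together with a function
$$g(S)=\sum_{i\in S}\alpha_i-\sum_{\{i,j\}\subseteq S}\beta_{ij}+\gamma\,[S\ne\emptyset]$$
such that all $\alpha_i,\beta_{ij},\gamma$ are non-negative and $g(S)\ge\mathrm{opt}(S)$ for every $S\subseteq W$. The second sum is over unordered pairs of distinct links. The *potential* of the gadget and the *price* of a link $i\in W$ are
$$\Phi=\sum_{i\in W}\alpha_i-\frac12\sum_{\{i,j\}\subseteq W}\beta_{ij}+\gamma\,h(|W|),\qquad \pi_i=\alpha_i-\frac12\sum_{j\in W\setminus\{i\}}\beta_{ij}+\frac{\gamma}{|W|}.$$
An *assembly* is a family of gadgets whose link sets partition a spanning tree on $R$. Its potential is the sum of their potentials.

The prices are the Shapley values of $g$, and $\Phi$ is the potential of Hart and Mas-Colell [9]. The function $g$ need not be monotone, and prices can be negative. Restricting $g$ to a subset of $W$ gives another gadget.

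**Lemma 3.2.** *Every gadget satisfies $0\le g(W)=\pi(W)\le\Phi$. Deleting a set $D\subseteq W$ lowers its potential by at least $\pi(D)$.*

**Proof.** The first claim follows from the definitions. For the second, we compare the drop in potential with $\pi(D)$ term by term. The $\alpha$-terms agree. A pair that meets $D$ contributes $-\beta_{ij}/2$ to the drop, and either $-\beta_{ij}/2$ or $-\beta_{ij}$ to $\pi(D)$. Finally, $h(|W|)-h(|W|-|D|)\ge|D|/|W|$. □

We use two kinds of gadgets. A gadget is *$k$-small* if $|W|\le k$ and $\gamma=0$. The second kind has no size bound.

**Definition 4** *(Fan).* A *fan* is given by vertices $u,v\in V$, distinct terminals $t_0,t_1$, and a set $Z\subseteq R\setminus\{t_0,t_1\}$. Its links are the *key* $t_0t_1$ and the links $t_0t$ for $t\in Z$. Put
$$a=f_v+\min\{d(v_h,t_1),d(v_l,t_1)\},\qquad b=\lambda c_{uv},\qquad \gamma=f_u+d(u_h,t_0)+b .$$
The function of the fan is
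$$g(S)=\gamma\,[S\ne\emptyset]+a\,[t_0t_1\in S]+\sum_{t\in Z:\ t_0t\in S}\big(d(v_h,t)+b\,[t_0t_1\notin S]\big).$$

**Lemma 3.3.** *A fan is a gadget, with potential*
$$\Phi=\gamma\,h(|Z|+1)+a+\sum_{t\in Z}\big(d(v_h,t)+b/2\big).\tag{1}$$
*For each set $S$ of its links, a network for $S$ of cost at most $g(S)$ can be built in polynomial time.*

**Proof.** The function has the form required in Definition 3, with $\beta=b$ between the key and each other link. This gives (1).

Let $S\neq\emptyset$. We make all connections by Lemma 3.1. Open $u$ and connect it to $t_0$. If the key is in $S$, open $v$, join it to $u$ at cost $b$, and connect $v$ to every $t$ with $t_0t\in S$. Otherwise connect each such $t$ to $u$, at cost at most $d(u_h,t)\le b+d(v_h,t)$. In both cases the total is at most $g(S)$. □

Given a spanning tree $S$ on $R$ with prices $\pi$, and a forest $W$ of new links, define
$$\mathrm{drop}(W)=\max\{\pi(D): D\subseteq S,\ (S\setminus D)\cup W\text{ is a spanning tree on }R\}.$$
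Kruskal's algorithm, started from $W$, finds a maximizer. The next lemma is the standard exchange property behind [11]. We include a proof because our prices have arbitrary signs.

**Lemma 3.4.** *If $W_1,\dots,W_m$ partition a spanning tree on $R$, then $\sum_j\mathrm{drop}(W_j)\ge\pi(S)$.*

**Proof.** Every feasible $D$ for $W_j$ has size $|W_j|$, and $\sum_j|W_j|=|S|$. Adding a constant to all prices therefore changes both sides equally, so assume $\pi\ge0$.

Let $S_\theta=\{i\in S:\pi_i\le\theta\}$, and let $r$ be the rank function of the graphic matroid. Started from $W_j$, Kruskal's algorithm rejects exactly $r(W_j\cup S_\theta)-r(S_\theta)$ links of price above $\theta$. By submodularity, these numbers sum over $j$ to at least $|S|-|S_\theta|$. Integrating over $\theta\ge0$ proves the lemma. □

**Theorem 3.5.** *Fix $k\ge1$ and a rational $\delta>0$. A deterministic polynomial-time algorithm finds a hub Steiner tree of cost at most $\Phi^*+\delta\,\mathrm{OPT}$, where $\Phi^*$ is the least potential of an assembly of $k$-small gadgets and fans.*

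**Proof.** *Preprocessing.* We first compute an optimal network for every set $S$ of at most $k$ links. Some optimal network is a forest whose leaves are ends of links. It has at most $4k$ vertices that are ends of links or have degree at least three, and these split it into at most $4k$ paths. On each path we may shortcut all interior vertices other than the first and last hub of the path, without raising the cost. So it suffices to enumerate the networks on at most $12k$ vertices.

For every forest $W$ of at most $k$ links, we then store a $k$-small gadget on $W$ of minimum potential. Finding one is a linear program of constant size in $\alpha$ and $\beta$. It is feasible, since we may take $\alpha_i=\mathrm{opt}(\{i\})$ and $\beta=0$. It is bounded by Lemma 3.2.

*Moves.* We maintain an assembly, with spanning tree $S$ and prices $\pi$. A *move* inserts a stored gadget or a fan, with link set $W$ and potential $\Phi$. It also deletes a set $D\subseteq S$ such that $(S\setminus D)\cup W$ is a spanning tree. The *gain* of the move is $\pi(D)-\Phi$. By Lemma 3.2, the potential of the assembly falls by at least the gain.

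A move of maximum gain can be found in polynomial time. For each stored gadget we compute $\mathrm{drop}(W)$. For fans we enumerate $u,v,t_0,t_1$ and an integer $s$ with $1\le s<|R|$. For every integer $n\geq1$,
$$h(n)\le h(s)+(n-s)/s,$$
with equality if $n=s$. Substitute this bound in (1). The resulting upper bound on $\Phi$ is a constant plus $\sum_{t\in Z}w_t$, where $w_t=d(v_h,t)+b/2+\gamma/s$.

Form the multigraph consisting of $S$ with weights $\pi$, the key with weight zero, and a link $t_0t$ of weight $w_t$ for each $t\in R\setminus\{t_0,t_1\}$. Its spanning trees that contain the key correspond exactly to the feasible pairs $(Z,D)$. Such a tree has weight $\pi(S)-\pi(D)+\sum_{t\in Z}w_t$. A minimum one therefore maximizes our lower bound on the gain. This bound is exact when $s=|Z|+1$, so the enumeration finds a best fan move.

*The search.* Start from any spanning tree on $R$, and make each link $i$ its own gadget with $\alpha_i=\mathrm{opt}(\{i\})$ and $\gamma=0$. Let $B\le\mathrm{OPT}$ be the largest $\alpha_i$. If $B=0$, we already have a solution of cost zero. Otherwise, apply moves of gain at least $\delta B/|R|$ while they exist.

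The potential starts below $|R|B$ and stays non-negative, so there are at most $|R|^2/\delta$ moves. The coefficients of a gadget do not change after its insertion, so all numbers have polynomial length.

At the end, take the union of the networks for the current gadgets. It connects $R$, and by Lemma 3.2 it costs at most $\pi(S)$. Let an assembly attaining $\Phi^*$ have nonempty link sets $W_j$ and potentials $\Phi_j$. There are fewer than $|R|$ of them, and the stopping rule gives $\mathrm{drop}(W_j)\le\Phi_j+\delta B/|R|$. Lemma 3.4 now yields $\pi(S)\le\Phi^*+\delta\,\mathrm{OPT}$. □

## 4. Metric hub Steiner tree

It remains to turn an optimal solution into an assembly of potential close to $\frac32\mathrm{OPT}$. The constructions of this section, including their random choices, are used only in the analysis.

**Definition 5** *(Two-level tree).* A *two-level tree* $Q$ is a rooted tree whose nodes are labelled by vertices of $G'$, with repetitions allowed, such that:

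- the ends of each edge $e$ have adjacent or equal labels;
- each high node is incident to at most one vertical edge;
- the leaves (nodes without children) are low and are located at distinct terminals, called the *terminals of $Q$*.

An edge takes its type and its length $\mathrm{len}(e)$ from $G'$. An edge between equal labels is horizontal and has length zero. The *fee* $f_x$ of a node $x$ is the opening cost of its location if $x$ is high, and zero otherwise. We define $\mathrm{cost}(Q)$ as the total length of the horizontal edges plus the sum of all fees.

A high node with no vertical edge is *pure*. Thus
$$\mathrm{cost}(Q)=\sum_e\mathrm{len}(e)+\sum_{x\text{ pure}}f_x.\tag{2}$$
A node is *branching* if it has at least two children. We call $Q$ *regular* if every branching high node with a low parent has a branching proper ancestor.

**Gadgets from regular trees.** The next lemma is the source of the factor 3/2. It pays for a gadget and also for one extra path, which a fan will use later.

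**Lemma 4.1.** *Let $Q$ be a regular two-level tree. There is a gadget with $\gamma=0$ whose links form a spanning tree on the terminals of $Q$, and there is a root-to-leaf path $P$ in $Q$, such that*
$$\Phi+\mathrm{len}(P)\le\tfrac32\,\mathrm{cost}(Q).$$

**Proof.** At each non-leaf node, mark one child edge uniformly and independently at random. Let $\tau(x)$ be the leaf reached from $x$ along marked edges, and let $P$ be the marked path from the root. Throughout, $xy$ denotes an edge in which $x$ is the parent.

For each unmarked edge $xy$, create a link between the terminals at $\tau(x)$ and $\tau(y)$. By induction from the leaves, these links form a spanning tree $W$ on the terminals of $Q$. The *route* of a link is the path in $Q$ between its two leaves. Let $L(e)$ be the set of links whose routes contain $e$. The construction gives three facts.

- (a) If $e$ is unmarked, then $|L(e)|=1$.
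- (b) A route that contains $xy$ contains the whole marked path from $y$ to $\tau(y)$.
- (c) $L(xy)\ne\emptyset$ if and only if $x$ or one of its ancestors is branching.

*Keys.* For each edge $e$ with $L(e)\ne\emptyset$ we choose a *key* $\kappa(e)\in L(e)$. The choice is arbitrary, with one exception. If $e=xy$ is a marked edge between high nodes and $x$ has a vertical edge $e'$, we require $\kappa(e)\in L(e')$.

This requirement can be met. If $e'$ leads to a child of $x$, then it is unmarked, and the route of its link contains $e$. If $e'$ leads to the parent of $x$, then (c) and regularity show that $x$ has a branching proper ancestor. So $L(e')\ne\emptyset$ by (c), and $L(e')\subseteq L(e)$ by (b).

If $x$ is pure and its marked child edge $e$ has a key, we also set $\kappa(x)=\kappa(e)$.

*The gadget.* For $S\subseteq W$ and an edge $e$ with a key, let
$$n_e(S)=[\kappa(e)\in S]+[\kappa(e)\notin S]\cdot\big|(L(e)\setminus\{\kappa(e)\})\cap S\big| .$$
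Summing over the edges and pure nodes that have keys, define
$$g(S)=\sum_e\mathrm{len}(e)\,n_e(S)+\sum_x f_x\,[\kappa(x)\in S].$$
This function has the form required in Definition 3. We now show that $g(S)\ge\mathrm{opt}(S)$.

Let $O$ consist of the high nodes whose vertical edge lies on a route of $S$, and of the pure nodes whose key is in $S$. Open hubs at the locations of $O$, and buy every low edge on a route of $S$. We have $n_e(S)\ge1$ whenever $L(e)$ meets $S$. So the terms of $g$ for low edges, vertical edges and pure nodes pay for these purchases.

Every maximal high subpath of a route of $S$ has both ends in $O$. Split these subpaths into *segments* at all their nodes in $O$. For each distinct segment, buy the direct edge between the hubs at its ends. This connects the ends of every link of $S$, and each such edge costs at most the length of its segment.

It remains to check that a high edge $e=xy$ with a key lies in at most $n_e(S)$ distinct segments. It lies in at most $|L(e)\cap S|$ of them. This equals $n_e(S)$ if $\kappa(e)\notin S$, and by (a) also if $e$ is unmarked. Suppose then that $e$ is marked and $\kappa(e)\in S$. The choice of keys ensures that $x\in O$. By (b), every segment containing $e$ runs from $x$ down the marked path to the next node of $O$. There is only one such segment, as required.

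*The potential.* Put $w(e)=|L(e)|$. The term $n_e$ has potential $w(e)-(w(e)-1)/2=(w(e)+1)/2$. With $\mu(e)=w(e)+2[e\in P]$, we get
$$\Phi+\mathrm{len}(P)\le\sum_e\mathrm{len}(e)\,\frac{1+\mu(e)}2+\sum_{x\text{ pure}}f_x .\tag{3}$$

We claim that $\mathbb E[\mu(e)]=2$ for every edge. Let $e$ be one of the $D$ child edges of a node $x$. Let $\mu_0$ be the value of $\mu$ on the parent edge of $x$, or 2 if $x$ is the root. If $e$ is unmarked, then $\mu(e)=1$. If it is marked, then $\mu(e)=\mu_0+D-1$. The choice at $x$ is independent of $\mu_0$, so induction from the root gives
$$\mathbb E[\mu(e)]=\frac{D-1}{D}+\frac{2+D-1}{D}=2 .$$
By (2), the right side of (3) has expectation at most $\frac32\mathrm{cost}(Q)$. Some marking therefore satisfies the lemma. □

**Decomposing an optimal solution.** Fix a rational $\delta\in(0,1]$ and an integer $\Delta\ge2$. We first bring an optimal solution into a normal form.

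**Lemma 4.2.** *There is a two-level tree $Q^*$ with terminal set $R$ and cost at most $(1+2\delta)\mathrm{OPT}$ such that:*

- *(N1) the root is branching, and every low node has at most two children;*
- *(N2) no downward path between two high nodes has a nonempty interior made up only of low nodes with one child;*
- *(N3) if $\lambda\le\delta$, no high node has a low parent.*

**Proof.** Let $(T,H)$ be optimal. If $\lambda\le\delta$, we first modify it as follows. For each component $K$ of $T\setminus T_H$, shortcut a doubled copy of $K$ to a path through the hubs of $K$, and add that path. The new edges join hubs, so together they cost at most $2\lambda c(T\setminus T_H)\le2\delta\,\mathrm{OPT}$. All hubs are now connected by edges between hubs. Choose a spanning tree of $H$ from these edges, extend it to a spanning tree of the enlarged graph, and call the result $T$.

For any $\lambda$, create a node $v_l$ for each vertex of $T$. For each $v\in H$, add $v_h$ and the edge $v_lv_h$. Place the edges of $T_H$ between high nodes and the other edges of $T$ between low nodes. The result is a tree. Attach a new pendant copy of $t_l$ to $t_l$ for each $t\in R$, and repeatedly delete all other nodes of degree one.

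Root the tree at a high node if one remains, and otherwise at any node of degree at least two. The root is branching, and the cost is at most that of $(T,H)$. If $\lambda\le\delta$, any remaining high nodes form a connected subtree containing the root, so (N3) holds. Expanding low nodes into binary trees with edges of length zero gives (N1).

Finally, replace each path that violates (N2) by a horizontal edge between its ends. By the triangle inequality, this does not raise the cost. It preserves (N1) and (N3). □

Call a node of $Q^*$ *big* if it has more than $\Delta$ children. By (N1), big nodes are high. We now cut $Q^*$ so that every big node becomes a root.

**Reduction 2.** Give each non-leaf node of $Q^*$ a *first child*. If the node is high and has a low child, that child is its first. A branching node $x$ with $D_x$ children has $D_x-1$ paths that step to a child other than the first and then follow first children to a leaf. The *weight* of such a path is its horizontal length plus the fees of its nodes other than $x$. Let $P_x$ be the lightest of these paths, and let $m_x$ be its weight. If $x$ is high, $P_x$ starts with a horizontal edge.

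Taken over all $x$, these paths are edge-disjoint, and each fee that we count belongs to the lower end of one of their edges. Therefore
$$\sum_{x\text{ branching}}(D_x-1)\,m_x\le\mathrm{cost}(Q^*).\tag{4}$$

The *depth* of a branching node is its number of branching proper ancestors. Group the branching nodes by depth modulo $\Delta$. By (4), one group $J$ satisfies
$$\sum_{x\in J}(m_x+f_x)\le2\,\mathrm{cost}(Q^*)/\Delta.\tag{5}$$

Let $C$ consist of the root, the big nodes and $J$. For each non-root $x\in C$, with parent $z$, delete the edge $zx$. In its place, hang from $z$ a new path that ends in a copy of the leaf of $P_x$:

1. If $x$ is not big, use a copy of $zx$ followed by a copy of $P_x$.
2. If $x$ is big and $z$ is high, use a copy of $P_x$ with $z$ in place of its first node.
3. If $x$ is big and $z$ is low, use a single low edge.

The result is a forest $\mathcal F$ of two-level trees, one rooted at each node of $C$. A component whose root is not big is called a *piece*. In a component with a big root, the subtree of each child of the root is a piece.

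**Lemma 4.3.** *The forest $\mathcal F$ has the following properties.*

- *(i) Its total cost is at most $(1+3/(\delta\Delta))\,\mathrm{cost}(Q^*)$.*
- *(ii) If a spanning tree is chosen on the terminals of each component, these trees partition a spanning tree on $R$.*
- *(iii) Every piece is regular and has at most $\Delta^\Delta$ leaves.*

**Proof.** (i) Case 1 adds at most $m_x+f_x$ to the cost. Case 2 adds at most $m_x$, by the triangle inequality. In case 3, (N3) gives $\lambda>\delta$, and $z$ has the same location as $x$. Each horizontal edge of $P_x$ has length at least $\lambda$ times the $c$-distance between its locations. So the new edge has length at most $m_x/\lambda\le m_x/\delta$. By (4), the values $m_x$ of the big nodes sum to at most $\mathrm{cost}(Q^*)/\Delta$. Together with (5), this proves (i).

(ii) Consider the component rooted at $x$. Its terminals are those of its original leaves, together with one terminal from each subtree of $Q^*$ cut off directly below it. By induction from the bottom, the trees chosen in the components at or below $x$ partition a spanning tree on the terminals below $x$ in $Q^*$.

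(iii) Every original node keeps its number of children. New nodes are not branching and have no original descendants. The branching nodes on a downward path in a piece thus have consecutive depths, and only the first of them can belong to $J$. So there are at most $\Delta$ of them. Each has at most $\Delta$ children, which gives the bound on the leaves.

A piece that is a whole component has a branching root, so it is regular. Now take a piece below a big node $z$. Suppose it contains a branching high node $x$ that has a low parent in the piece but no branching proper ancestor in it. The path from $z$ to $x$ is then a path of $Q^*$ whose interior nodes have one child each. Its part from the last high node before $x$ down to $x$ contradicts (N2). □

**Lemma 4.4.** *For each component $K$ of $\mathcal F$, there is a family of $\Delta^\Delta$-small gadgets and fans whose link sets partition a spanning tree on the terminals of $K$, and whose total potential is at most*
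$$\left(\frac32+\frac{2h(\Delta)}{\Delta}\right)\mathrm{cost}(K).$$

**Proof.** If $K$ is a piece, apply Lemmas 4.1 and 4.3(iii). Otherwise its root $x$ is big. Let $x$ be located at $v$ and have $n+1$ children, so that $n\ge\Delta$. Let $Q_y$ be the piece rooted at a child $y$, and let $A$ be the total length of the horizontal edges at $x$. Then
$$\mathrm{cost}(K)=f_v+A+\sum_y\mathrm{cost}(Q_y).$$
For each child $y$, Lemma 4.1 gives a $\Delta^\Delta$-small gadget of potential $\Phi_y$, and a path of length $p_y$ from $y$ to a leaf located at a terminal $t(y)$. They satisfy
$$\Phi_y+p_y\le\tfrac32\,\mathrm{cost}(Q_y).\tag{6}$$

We join the terminals $t(y)$ by one fan, which completes the spanning tree. Let $y_1$ be the low child of $x$ if there is one, and any child otherwise. Choose $y_0$ uniformly at random among the other $n$ children, all of which are high. The fan uses the location $u$ of $y_0$, the vertex $v$, and the terminals $t_0=t(y_0)$ and $t_1=t(y_1)$. The set $Z$ consists of the remaining $n-1$ terminals $t(y)$.

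We bound the terms of (1). For a high child $y$ we have $d(v_h,t(y))\le\mathrm{len}(xy)+p_y$. If $y_1$ is low, its label is $v_l$, so $d(v_l,t_1)\le p_{y_1}$. Hence
$$a+\sum_{t\in Z}d(v_h,t)\le f_v+A+\sum_yp_y .$$
Next, $b=\mathrm{len}(xy_0)$ has expectation at most $A/n$, so $\mathbb E\big[|Z|\,b/2\big]\le A/2$. Finally, each of $f_u$ and $d(u_h,t_0)$ is at most $\mathrm{cost}(Q_{y_0})$. Thus $\gamma\le 2\,\mathrm{cost}(Q_{y_0})+\mathrm{len}(xy_0)$, and $\mathbb E[\gamma]\le2\,\mathrm{cost}(K)/n$.

Since $h(n)/n$ is decreasing, some choice of $y_0$ gives a fan of potential at most
$$f_v+\frac32A+\sum_yp_y+\frac{2h(\Delta)}{\Delta}\,\mathrm{cost}(K).$$
Adding the potentials $\Phi_y$ and using (6) proves the lemma. □

We can now combine the decomposition with the local search.

**Theorem 4.5.** *For every fixed $\varepsilon>0$, metric HStT has a deterministic polynomial-time $(3/2+\varepsilon)$-approximation algorithm, with $\lambda\in[0,1]$ and the opening costs given as part of the input.*

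**Proof.** Take a rational $\delta\in(0,1/2]$, and put $\Delta=\lceil\delta^{-2}\rceil$ and $k=\Delta^\Delta$. By Lemma 4.3(ii), the gadgets of Lemma 4.4, over all components of $\mathcal F$, form an assembly of $k$-small gadgets and fans. Lemmas 4.2, 4.3(i) and 4.4 bound its potential. The algorithm of Theorem 3.5 therefore returns a solution of cost at most
$$\left(\Big(\frac32+\frac{2h(\Delta)}{\Delta}\Big)(1+3\delta)(1+2\delta)+\delta\right)\mathrm{OPT}.$$
The factor tends to $3/2$ as $\delta\to0$. So we can choose $\delta$, depending only on $\varepsilon$, to make it at most $3/2+\varepsilon$. □

## 5. Conclusion

Unless P = NP, the approximation thresholds of metric HStT and metric HST lie between 1.278 and 3/2. We have not determined either threshold. The exponent in our running time also grows very quickly as $\varepsilon$ decreases, so the algorithm is not practical.

A natural next question is whether the set partitioning approach of [10] can be adapted to hubs. The example in Section 1 shows what such an adaptation must handle: the opening cost of one hub may have to be shared by an unbounded number of terminals.
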